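# THE EXACT ITERATIVE ROUNDING THRESHOLD FOR PRIZE-COLLECTING SURVIVABLE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative rounding for prize-collecting survivable Steiner networks, with non-increasing marginal penalties, needs a large coordinate in every nonzero basic solution of the residual cut LP. A coordinate of value at least 1/3 has been claimed to exist. We show that no positive constant can be guaranteed, even in planar graphs with all requirements equal to two. We then find the correct bound. Over all instances whose demand graph has matching number at most $\nu$, with requirements unrestricted, the best guarantee is exactly $1/(2\nu+2)$. For rooted instances it is exactly 1/4.

## FIELD OF THE WORK

This paper concerns survivable network design with penalties, and in particular the extreme points of its cut relaxation.

## BACKGROUND OF THE WORK

A carrier that must provide several edge-disjoint routes between two cities may build some routes and lease the rest. Its demands may all lead to one data center, to a few hubs, or between many unrelated pairs of cities.

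The Prize-Collecting Survivable Steiner Network problem (PCSSN) models this choice. We are given an undirected multigraph $G=(V,E)$, edge costs $c_e\ge0$, and a set of pairs of terminals. Pair $i$ has an integer requirement $r_i\ge1$ and marginal penalties $\pi_i(1)\ge\dots\ge\pi_i(r_i)\ge0$. If the chosen subgraph gives pair $i$ only $j<r_i$ edge-disjoint paths, we pay $\pi_i(j+1)+\dots+\pi_i(r_i)$. The goal is to minimize edge cost plus penalty. When every $r_i=1$, this is the Prize-Collecting Steiner Forest problem (PCSF).

The *demand graph* has the pairs as its edges. Its *matching number* is the largest number of pairs with no terminal in common. An instance is *rooted* if one terminal belongs to every pair.

Without penalties, Jain [K. JAIN, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001), pp. 39–60] proved that every nonzero basic solution of every residual LP has a coordinate of value at least 1/2. His bound does not depend on the requirements or on the demand graph.

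Hajiaghayi [M. HAJIAGHAYI, *Designing minimum total cost networks using iterative rounding approximation methods*, U.S. Patent 8,238,251 (2012)] brought the method to the prize-collecting setting. The appendix of the patent establishes the bound 1/3 for PCSF. Its description asserts, without proof, that rounding at 1/3 also works for PCSSN (method 400). The same extension is announced by Hajiaghayi and Nasri [M. HAJIAGHAYI AND A. NASRI, *Prize-collecting Steiner networks via iterative rounding*, LATIN 2010, pp. 515–526], who show that 1/3 cannot be raised for PCSF. Könemann et al. [J. KÖNEMANN, N. OLVER, K. PASHKOVICH, R. RAVI, C. SWAMY, AND J. VYGEN, *On the integrality gap of the prize-collecting Steiner forest LP*, arXiv:1706.06565] show that it cannot be raised even for rooted instances. We know of no earlier example with all coordinates below 1/3.

Other methods give good approximation ratios. PCSSN has a 2.54-approximation that settles all penalties before it rounds any edge [M. HAJIAGHAYI, R. KHANDEKAR, G. KORTSARZ, AND Z. NUTOV, *Prize-collecting Steiner network problems*, IPCO 2010]. PCSF has a 2-approximation [A. AHMADI, I. GHOLAMI, M. HAJIAGHAYI, P. JABBARZADE, AND M. MAHDAVI, *2-approximation for prize-collecting Steiner forest*, arXiv:2309.05172]. These results give no bound on the coordinates of a basic solution.

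We ask whether, once penalties and redundancy are both present, the rounding threshold depends on the shape of the demand graph, and if so how.

## BRIEF SUMMARY OF THE WORK

The threshold is governed by the matching number $\nu$ of the demand graph.

A first construction has all requirements equal to two and no coordinate above $1/\nu$ (Theorem 1). It refutes the asserted extension to PCSSN: rounding at 1/3 stalls on a planar graph with eight vertices.

On the positive side, every nonzero basic solution has a coordinate of value at least $1/(2\nu+2)$, whatever the requirements and the number of pairs (Theorem 4). A second construction comes within any $\varepsilon>0$ of this bound for every $\nu\ge1$, using requirements that grow as $\varepsilon\to0$ (Theorem 3).

These results concern extreme points and the rounding method. They do not contradict the bound for PCSF, and they do not change the best approximation ratio known for PCSSN.

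## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 shows the first construction for $\nu=4$, with the load on each path edge. Double lines mark the short pairs.

```
v0 --- v1 === v2 --- v3 === v4 --- v5 === v6 --- v7
   3/4     1     3/4     1     3/4     1     3/4

links of value 1/4:  v0v2, v0v4, v0v6, v1v7, v3v7, v5v7
```

FIG. 2 shows a unit and an arm of the second construction for $\nu=2$, with their loads.

```
unit:   v0 ------ v1 ------ v2 ------ v3 ------ core
             1        1-t1       1        1-t2

                    1-t2       2-t2       3-t2
arm:    end unit -------- o -------- o -------- center
                         / \        / \
                      unit unit  unit unit
```

## DETAILED DESCRIPTION OF THE WORK

### The relaxation and the method

Suppose a set $F$ of edges has been bought and some marginal penalties have been paid. Each paid penalty is removed and lowers its pair's requirement by one. Pairs whose requirement reaches zero are dropped. We call the edges outside $F$ *links*, and write

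$$w(S)=x(\delta(S)\setminus F)+|\delta(S)\cap F|,\qquad z_i=\sum_{k=1}^{r_i}z_i^k .$$

The *residual LP* is

$$\begin{aligned}
\text{minimize }\ &\sum_{e\notin F}c_ex_e+\sum_i\sum_{k=1}^{r_i}\pi_i(k)z_i^k\\
\text{subject to }\ &w(S)+z_i\ge r_i\quad\text{whenever }S\subset V\text{ separates pair }i,\\
&0\le x_e\le1,\qquad 0\le z_i^k\le 1 .
\end{aligned}$$

*Rounding at* $\alpha\in(0,1]$ starts with $F=\emptyset$. In each round it finds an optimal basic solution, buys every link of value at least $\alpha$, and pays every penalty whose variable is at least $\alpha$. It finishes when $F$ meets all remaining requirements. It *stalls* if a round before that point selects nothing.

This is method 400 of the patent. We have added the upper bounds on the variables, which express that each item is bought at most once. The first construction works with or without them.

In both constructions the bought edges follow a spanning tree. The *load* $\ell(g)$ of a tree edge $g$ is the total value of the links whose tree paths contain $g$.

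### First construction: requirement two

**Theorem 1.** *For every $\nu\ge2$ there is a planar instance with $2\nu$ vertices and $\nu$ disjoint pairs, all of requirement two, with these properties. One of its residual LPs has a unique optimum, whose largest coordinate is $1/\nu$. Rounding at any $\alpha>1/\nu$ stalls. Rounding at any $\alpha\le1/\nu$ spends at least $\nu-\frac12$ times the optimal cost.*

**Proof.** Take a path $v_0,\dots,v_{2\nu-1}$ with edges $g_m=v_mv_{m+1}$ of cost zero. The *long pair* is $(v_0,v_{2\nu-1})$. For $1\le j<\nu$, add the *short pair* $(v_{2j-1},v_{2j})$ and the two links $v_0v_{2j}$ and $v_{2j-1}v_{2\nu-1}$. The graph is planar: draw the links at $v_0$ above the path and the others below it.

Each link costs the number of path edges that it spans. Set $\pi_{\rm long}(2)=\nu$, and give every other marginal penalty a common value larger than $\nu$.

Let $F$ be the path. A cut containing two path edges is already satisfied. The remaining constraints are $\ell(g_m)+z_{\rm long}\ge1$ for all $m$, and $\ell(g_{2j-1})+z_j\ge1$ for the short pairs.

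An edge $g_m$ is spanned by $\nu-1$ links if $m$ is even, and by $\nu$ links if $m$ is odd. So we get a feasible point of cost $2\nu-1$ by giving the value $1/\nu$ to every link and to $z_{\rm long}^2$, and zero to all other variables.

Adding the long pair's constraints for even $m$ to the short pairs' constraints gives

$$\sum_e c_ex_e+\nu z_{\rm long}+\sum_j z_j\ \ge\ 2\nu-1 .$$

Hence the point is optimal. Moreover, in every optimum these $2\nu-1$ constraints are tight, and all penalty variables other than $z^2_{\rm long}$ vanish. The loads therefore alternate between $1-z_{\rm long}$ and $1$. Every inner vertex of the path meets exactly one link, so every link has value $z_{\rm long}$. The constraint at $g_0$ now gives $\nu z_{\rm long}=1$. This proves uniqueness.

Consider the initial LP. Raising the path variables of an optimum to 1 costs nothing, so its other coordinates are those just found. The tight cuts then force every path variable to equal 1.

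If $\alpha>1/\nu$, the first round buys exactly the path and the second round stalls. If $\alpha\le1/\nu$, the method spends $\nu(2\nu-1)$. The path with the links $v_0v_2$ and $v_1v_{2\nu-1}$ meets all requirements at cost $2\nu$. ∎

Without upper bounds, the initial LP has value zero and the first round buys exactly the path. The same residual optimum then arises.

The example shows where the argument for forests stops applying. That argument uses the fact that a vertex on one fractional edge is on a second one. For forests this can be arranged by contracting bought edges, but for higher requirements contraction is not allowed. Here each inner vertex meets one link, and a single penalty variable determines all the links.

### Second construction: the extremal instances

We first show how to turn a linear system on a tree into a residual LP.

**Lemma 2.** *Take a tree with links of values $x_e^*\in(0,1)$, giving loads $\ell^*$. Take pairs with numbers $z_i^*\in[0,1)$ and integer levels $\lambda_i$. Suppose each tree edge $g$ has a height $h(g)$ such that:*

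*(a) $h(g)-\ell^*(g)$ is an integer.*

*(b) $h(g)$ is the maximum of $\lambda_i-z_i^*$ over the pairs whose paths contain $g$.*

*(c) The point $(x^*,z^*)$ is the only solution of the following equations: $\ell(g)+z_i=\ell^*(g)+z_i^*$ for all $g,i$ attaining the maximum in (b), and $z_i=0$ for all $i$ with $z_i^*=0$.*

*Then some residual LP with these links and pairs has $(x^*,z^*)$ as its unique optimum, with $z_i^*$ placed on the variable $z_i^{r_i}$. Every bought edge lies in a tight cut.*

**Proof.** Let the integer $C$ bound all $|\lambda_i|$ and all $|h(g)-\ell^*(g)|$, and put $M=3C+1$. Replace each tree edge $g$ by $M+h(g)-\ell^*(g)$ parallel bought edges. Set $r_i=M+\lambda_i$.

A cut crossed by two tree edges contains at least $2(M-C)>r_i$ bought edges. The cut crossed only by $g$ has $w=M+h(g)$. So the point is feasible, and its tight cut constraints are those listed in (c).

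Let $c_e$ be the number of these constraints that contain $x_e$. Let $\pi_i(r_i)$ be the number that contain $z_i$, plus one if $z_i^*=0$. Put $\pi_i(k)=\pi_i(r_i)+r_i-k$. Up to an additive constant, the objective is the sum of the slacks of these constraints, plus

$$\sum_{i:\,z_i^*=0}z_i+\sum_{i,k}(r_i-k)z_i^k .$$

All these terms are nonnegative. By (c), they vanish together only at the given point. ∎

**Theorem 3.** *For every $\nu\ge1$ and $\varepsilon>0$, there is a residual LP in which every pair contains one of $\nu$ fixed vertices, and whose optimum is unique, is nonzero, and has all coordinates at most $1/(2\nu+2)+\varepsilon$. Every bought edge lies in a tight cut. The requirements depend on $\nu$ and $\varepsilon$.*

**Proof.** Put $a=1/(2\nu+2)$. We build a tree with links, and impose one equation for each tree edge. The unknowns are the link values and numbers $t_1,\dots,t_\nu$. Write

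$$\tau=t_1+\dots+t_{\nu-1},\qquad b=1-t_\nu-2\tau,\qquad q=\tfrac12-t_\nu-\tau,\qquad s=b-q=\tfrac12-\tau .$$

When every $t_j=a$, we have $b=3a$, $q=a$ and $s=2a$.

*Units.* The tree consists of a *core tree* with a *unit* attached at each leaf. A unit is a path $v_0,\dots,v_{2\nu-1}$ whose last vertex is that leaf. Its *base* is $v_0$. For $0\le m\le2\nu-1$, let $f_m$ be the tree edge that leaves $v_m$ away from the base. The links meeting a unit are:

- an *inner $j$-link* $v_0v_{2j-1}$, for $1\le j\le\nu$;
- an *outer $j$-link* sent from $v_{2j}$ to the base of another unit, for $1\le j<\nu$;
- exactly one outer $j$-link received at its own base, for $1\le j<\nu$;
- three *free links* from its base to other bases.

In every unit we impose

$$\ell(f_{2j})=1\quad(0\le j<\nu),\qquad \ell(f_{2j-1})=1-t_j\quad(1\le j\le\nu).\tag{1}$$

Each vertex of a unit other than its base meets one link. So (1) holds in all units exactly when every inner and outer $j$-link has value $t_j$ and the free links at each base sum to $b$.

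*Arms.* Let $n=2\nu+8$. Start the core with a tree that has $n$ leaves and whose other nodes have degree three. It has $n-3$ internal edges and $n$ pendant edges, called *arms*. The units at its leaves are the *end units*.

To place a *junction* on an arm, subdivide the arm and attach two new leaves to the new node. These carry a *first* and a *second* unit. The first unit sends all its outer links to the second, and one free link joins their bases. All other outer and free links will join units on different arms.

For an edge $g$ of an arm, with $m$ junctions between $g$ and the end unit, we impose

$$\ell(g)=m+1-t_\nu.\tag{2}$$

Given (1), this says that the links leaving each junction have total value 1. If $e$ is the free link inside the junction, that total is $2(1-t_\nu)-2(\tau+x_e)$. So (2) is equivalent to $x_e=q$ in every junction. The other two free links at each base of a junction then sum to $s$.

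*Threads.* Pair up the end units, and let partners send their outer links to each other. Choose a connected cubic graph $\Gamma$ on the bases of the end units.

Each edge $\gamma$ of $\Gamma$ starts as one free link. It will be lengthened into a path with an odd number of free links, called a *thread*. Every base of a junction will be an interior vertex of exactly one thread. The values along a thread must then alternate as $u_\gamma,s-u_\gamma,\dots,u_\gamma$.

However the threads are lengthened, the solutions of (1) and (2) correspond bijectively to the points of

$$W=\Big\{(u,t):\ \sum_{\gamma\ni v}u_\gamma=b\ \text{ for every vertex }v\text{ of }\Gamma\Big\}.$$

The affine space $W$ contains the point with all coordinates $a$. At that point every link has value $a$.

The incidence matrix of $\Gamma$ has rank at least $n-1$. So the vectors $u$ whose vertex sums are all equal form a space of dimension at most $n/2+2$. On $W$, the coordinate $t_\nu$ is determined by the others. Hence

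$$D:=\dim W\le n/2+2+(\nu-1)=n-3 .$$

Choose affine coordinates $\theta_1,\dots,\theta_D$ for $W$ among the $u_\gamma$ and $t_1,\dots,t_{\nu-1}$. Choose distinct internal edges $g_1,\dots,g_D$ of the core.

*Amplifiers.* Let $N$ be a large integer. For each $d$ we make the load of $g_d$ very sensitive to $\theta_d$. Choose an arm in each of the four branches of the core adjacent to $g_d$. Call them $A_1,A_2$ on one side and $A_3,A_4$ on the other. Place $N$ new junctions on each of the four arms.

Join the $8N$ new bases by a cycle of free links that makes $2N$ laps around the four arms. Mark its links alternately $u_\gamma$ and $s-u_\gamma$, as follows.

- If $\theta_d=u_\gamma$, each lap visits $A_1,A_2,A_3,A_4$ in that order. The links between $A_1$ and $A_2$ are marked $u_\gamma$.
- If $\theta_d=t_j$, each lap visits $A_1,A_3,A_2,A_4$ in that order, and $\gamma$ is arbitrary.

For each $j<\nu$, match up the new junctions. If $\theta_d=t_j$, match those of $A_1$ with those of $A_2$, and those of $A_3$ with those of $A_4$. Otherwise match $A_1$ with $A_3$, and $A_2$ with $A_4$. The second unit of each junction sends its outer $j$-link to the first unit of its partner.

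Evaluate these links at any point of $W$, using the marks. The links leaving each of the four arms have total value $N(2s+2\tau)=N$. Those between $A_1$ and $A_2$ have total value $2N\theta_d$. The amplifier therefore puts load $2N-4N\theta_d$ on $g_d$. Any other internal edge has at most one of the four arms on one of its sides, so it receives the constant load $0$ or $N$.

Now splice the cycle into thread $\gamma$. Delete a link $vv'$ marked $u_\gamma$ from the thread, and such a link $pp'$ from the cycle. Add either $vp,v'p'$ or $vp',v'p$, both marked $u_\gamma$. Each deleted link joins different arms, so one of the two choices makes both new links join different arms. The marks still alternate along the thread.

After all $D$ amplifiers are built, contract the internal edges of the core other than $g_1,\dots,g_D$.

*Choosing the point.* The amplifier calculation omits only the initial links of $\Gamma$, the outer links of the end units, and four links for each splice. Their number is independent of $N$. So on $W$,

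$$\ell(g_d)+t_\nu=m_d-4N\theta_d+\varphi_d(\theta),$$

where $m_d$ is a constant and $\varphi_d$ is affine with coefficients bounded independently of $N$. The linear part of the map $\theta\mapsto(\ell(g_d)+t_\nu)_d$ is thus $-4NI+O(1)$. For large $N$ it is invertible, and its inverse has norm $O(1/N)$.

Let $J_d$ be an integer nearest to the value of $\ell(g_d)+t_\nu$ at $\theta=(a,\dots,a)$. We impose

$$\ell(g_d)=J_d-t_\nu\qquad(1\le d\le D).\tag{3}$$

Then (1)–(3) have a unique solution $(x^*,t^*)$. Every coordinate of this solution is $a+O(1/N)$, with the constant depending only on $\nu$. Take $N$ so large that all of them lie in $(0,1)$ and are at most $a+\varepsilon$.

*The pairs.* Give $f_{2j}$ height $j$, give $f_{2j-1}$ height $j-t_j^*$, and give every core edge height $\nu-t_\nu^*$. Heights increase from each base towards the core. Condition (a) of Lemma 2 holds by (1)–(3).

Fix a unit $U_0$, and let $\rho_j$ be its vertex $v_{2j-1}$, for $1\le j\le\nu$. We use two kinds of pairs.

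- For each unit $U\ne U_0$ and $1\le j\le\nu$, pair the vertex $v_{2j-1}$ of $U$ with $\rho_j$. This pair has level $j$ and $z^*=t_j^*$.
- For each unit $U$ and $0\le j<\nu$, pair the vertex $v_{2j}$ of $U$ with $\rho_\nu$. This pair has level $j$ and $z^*=0$.

For every pair, $\lambda_i-z_i^*$ is the least height on its path. A pair of the second kind attains it at $f_{2j}$. A pair of the first kind attains it at the edges $f_{2j-1}$ of both $U$ and $U_0$, and along its whole path if $j=\nu$. The paths with $j=\nu$ cover the core. So (b) holds.

In (c), the equations at the edge $f_{2j-1}$ of $U_0$ force all pairs of the first kind and level $j$ to have one common value of $z$. If we call this value $t_j$, the equations of (c) become (1)–(3). So (c) holds, and Lemma 2 applies. Every pair contains one of $\rho_1,\dots,\rho_\nu$. ∎

## APPENDIX

### Proof of the Threshold

**Theorem 4.** *If the demand graph has matching number at most $\nu$, every nonzero basic feasible solution of a residual LP has a coordinate of value at least $1/(2\nu+2)$.*

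Together with Theorem 3, this determines when the method works.

**Corollary 5.** *Let $\nu\ge1$. Rounding at $\alpha$ finishes on all instances with matching number at most $\nu$ if and only if $\alpha\le1/(2\nu+2)$. At $\alpha=1/(2\nu+2)$ it is a $(2\nu+2)$-approximation.*

**Proof.** Suppose $\alpha\le1/(2\nu+2)$. While some requirement is unmet, zero is infeasible, so by Theorem 4 every round selects a variable.

The cost bound is the usual one, as in Jain's paper and the patent. The unselected coordinates are feasible for the next residual LP. So the LP value falls by at least $\alpha$ times the amount spent. Since marginal penalties are non-increasing, the penalties paid cover those actually incurred.

Suppose instead that $\alpha>1/(2\nu+2)$. Apply Theorem 3 with $1/(2\nu+2)+\varepsilon<\alpha$, and turn the bought edges into ordinary edges of cost zero. As in Theorem 1, the first round buys exactly these edges and the second round stalls. ∎

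### Proof of Theorem 4

We follow Jain's scheme of uncrossing and token counting. Merging penalty variables that share a tight cut, and giving each merged variable two tokens, comes from the patent. The new steps are Lemmas 7 and 8. They use the matching number to limit how often a merged variable can reappear in the family of tight cuts.

Suppose $(x,z)$ is a nonzero basic solution with every coordinate below $a=1/(2\nu+2)$. No upper bound is tight. Delete the links of value zero. Each pair has at most one positive $z_i^k$, since otherwise value could be shifted between two of them in either direction. Hence $0\le z_i<a$.

Put $y_i=r_i-z_i$. Pair $i$ is *tight* at a cut $S$ if $S$ separates $i$ and $w(S)=y_i$. We then call the cut $S$ and the constraint $(S,i)$ tight. We identify a cut with its complement.

A *direction* assigns numbers $\xi_e$ to the links and $\eta_i$ to the pairs, with $\eta_i=0$ whenever $z_i=0$. It *preserves* $(S,i)$ if $\xi(\delta(S)\setminus F)+\eta_i=0$. Since the solution is basic, only the zero direction preserves all tight constraints. In particular there is at least one link. Otherwise $w$ would be integer-valued, and a pair with $z_i>0$ would be tight nowhere.

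Cuts $A$ and $B$ *cross* if their four *corners* $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ are nonempty. Two corners are *opposite* if both cuts separate them. Let $\mathcal L$ be a maximal family of pairwise non-crossing tight cuts.

**Lemma 6.** *A direction that preserves every tight $(S,i)$ with $S\in\mathcal L$ is zero.*

**Proof.** Otherwise it fails to preserve some tight $(A,i)$. Choose one for which $A$ crosses the fewest members of $\mathcal L$. By maximality, $A$ crosses some $B\in\mathcal L$. Let $j$ be tight at $B$.

We may assume that there are opposite corners $X,Y$ with a terminal of $i$ in $X$ and a terminal of $j$ in $Y$. If $B$ does not separate $i$, the corners opposite to the terminals of $i$ make up one side of $B$, and that side contains a terminal of $j$. The case where $A$ does not separate $j$ is symmetric. In the remaining case $y_i\le w(B)=y_j\le w(A)=y_i$. We can then take $j=i$, whose terminals lie in opposite corners.

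Now $X$ separates $i$ and $Y$ separates $j$. Let $\mu$ be the total weight of the edges between the other two corners, with bought edges weighing 1. Then

$$y_i+y_j=w(A)+w(B)=w(X)+w(Y)+2\mu\ge y_i+y_j+2\mu .$$

So $\mu=0$, and both $(X,i)$ and $(Y,j)$ are tight. Their constraint rows have the same sum as the rows of $(A,i)$ and $(B,j)$.

Each corner crosses fewer members of $\mathcal L$ than $A$ does. To see this, name the sides so that the corner is $A\cap B$. A member $C$ that crosses this corner does not cross $B$, so after complementing it we have $C\subseteq B$. Then $C\cap A$, $C\setminus A$ and $A\setminus C$ are nonempty, and $V\setminus(A\cup C)\supseteq V\setminus(A\cup B)\neq\emptyset$. So $C$ crosses $A$. In addition, $B$ crosses $A$ but not the corner.

Thus $(X,i)$, $(Y,j)$ and $(B,j)$ are preserved. Hence so is $(A,i)$, a contradiction. ∎

A family of pairwise non-crossing cuts has a tree representation [J. EDMONDS AND R. GILES, *A min-max relation for submodular functions on graphs*, Ann. Discrete Math., 1 (1977), pp. 185–204]. That is, there is a tree $T$ and a map from $V$ to its nodes such that the edges of $T$ correspond bijectively to the cuts. Links and pairs become paths in $T$. Every tree edge $g$ satisfies

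$$w(g)=\max\{y_i:\ g\text{ lies on the path of }i\}.\tag{4}$$

By Lemma 6, each link has its ends in different nodes. Contract every tree edge used by no link. Such an edge has integer $w$, so it places no condition on a direction.

Call a tree edge *integral* if $w(g)$ is an integer, and *fractional* otherwise. Relate two fractional edges if some pair is tight at both. The *classes* are the equivalence classes generated by this relation, and $w$ is constant on each. Let $\kappa$ be their number.

Two edges are *alike* if both are integral or both lie in one class. A node is *idle* if it has degree two, its edges are alike, and no link ends there.

Write $\xi(g)$ for the sum of $\xi$ over the links using $g$. Take one unknown $\eta_K$ for each class $K$, and consider the equations

$$\xi(g)=0\quad(g\text{ integral}),\qquad \xi(g)+\eta_K=0\quad(g\in K).$$

Any solution gives a direction as in Lemma 6: put $\eta_i=\eta_K$ if $i$ is tight at an edge of $K$, and $\eta_i=0$ if $i$ is tight at no fractional edge. So the only solution is zero. The two edges at an idle node give the same equation, and therefore

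$$\#\text{links}+\kappa\ \le\ |E(T)|-\#\text{idle nodes}.$$

Give each idle node two tokens. Give every other node one token for each link that ends there. Writing $\operatorname{tok}(p)$ for the number of tokens at $p$, we obtain

$$\sum_p(\operatorname{tok}(p)-2)+2\kappa\le-2.\tag{5}$$

We will contradict (5). Two local facts are needed.

**(i)** A leaf has at least $2\nu+3$ tokens if its edge is integral, and at least $2\nu+2$ otherwise. The load of the edge is positive and differs from $w$ by an integer. So it is at least $1=(2\nu+2)a$ in the first case, and more than $1-a=(2\nu+1)a$ in the second. Every link has value below $a$.

**(ii)** A node of degree two has at least two tokens if its edges are alike. A single link end would make their loads differ by a non-integer, and with no link end the node is idle. It has at least one token if exactly one of its edges is integral, because the loads then differ.

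Root $T$ at a leaf $p_0$. Let $T_g$ consist of $g$ and all edges below it. A class *straddles* $g$ if it has edges both inside and outside $T_g$. By the definition of a class, some pair is then tight at an edge of the class inside $T_g$ and at one outside. Call such a pair a *witness*. Its path contains $g$.

**Lemma 7.** *At most $\nu$ classes straddle any edge, and at most $\nu-1$ straddle an integral edge.*

**Proof.** Let $i$ be a witness at $g$ for a class $K$. Let $j$ be a pair whose path contains $g$ and which shares a terminal with $i$. The two paths share the whole stretch from $g$, inclusive, to that terminal. This stretch contains an edge $g'\in K$ at which $i$ is tight. So $y_j\le y_i$, and if equality holds then $j$ is tight at $g'$.

If $j$ were a witness at $g$ for another class, symmetry would give $y_i=y_j$, and the two classes would coincide. So witnesses of different classes have no common terminal. This proves the first bound.

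Now let $g$ be integral, and choose $j$ tight at $g$. If $j$ shared a terminal with a witness $i$, then $y_i\le w(g)=y_j\le y_i$, and $y_i$ would be an integer. So $j$ extends the matching of witnesses, which proves the second bound. ∎

Let $p$ be a node with parent edge $g$ and exactly one child edge $f$. Call $p$ a *return* if $g$ lies in a class that meets $T_f$ but does not contain $f$.

**Lemma 8.** *There are at most $2\nu-2$ returns.*

**Proof.** A *hill* is the node set of a component, with at least one edge, of a forest $\{g:w(g)\ge t\}$ for some real $t$. Any two hills are nested or disjoint, so the hills form a rooted tree under inclusion. By (4), every hill contains both terminals of some pair. Hence the number $m$ of minimal hills is at most $\nu$.

Let $p$ be a return with edges $g$ and $f$, and let $K$ be the class of $g$. Then $K$ straddles $f$. Let $i$ be a witness. Its path contains $f$ and $g$, and it is tight at $g$ and at some edge $g'$ of $K$ below $f$. Since $f\notin K$, we have $w(f)>y_i=w(g)$.

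Let $H_p$ be the hill containing $f$ formed by the edges with $w>w(g)$. Its top node is $p$, so different returns give different hills. Its parent $H_p^+$ is the surrounding hill formed by the edges with $w\ge w(g)$.

The path of $i$ lies in $H_p^+$. Starting from $p$, it passes $g$ in one direction and $g'$ in the other. So both terminals of $i$ lie in $H_p^+\setminus H_p$.

Consider the returns for which $H_p$ is the only child of $H_p^+$. Their sets $H_p^+\setminus H_p$ and the $m$ minimal hills are pairwise disjoint, and each contains a pair. There are thus at most $\nu-m$ such returns.

For every other return, $H_p$ has a sibling. A rooted tree with $m$ leaves has at most $2m-2$ nodes with a sibling. The total is at most $\nu+m-2\le2\nu-2$. ∎

We now count the tokens. Let $\kappa(g)$ be the number of classes meeting $T_g$, and let $R(g)$ be the number of returns below $g$. Put

$$\sigma(g)=\sum_{p\text{ below }g}(\operatorname{tok}(p)-2)+2\kappa(g)+2R(g).$$

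**Lemma 9.** *We have $\sigma(g)\ge2\nu+2$ if $g$ is fractional, and $\sigma(g)\ge2\nu+1$ if $g$ is integral.*

**Proof.** We use induction from the leaves. Let $p$ be the lower end of $g$. If $p$ is a leaf, the claim follows from (i), since $\kappa(g)=1$ when $g$ is fractional.

Suppose $p$ has one child edge $f$. We use (ii) in three cases.

- If $f$ and $g$ are alike, then $\operatorname{tok}(p)\ge2$, so $\sigma(g)\ge\sigma(f)$.
- If $g$ is integral and $f$ is fractional, then $\operatorname{tok}(p)\ge1$, so $\sigma(g)\ge\sigma(f)-1\ge2\nu+1$.
- Otherwise $g$ is fractional and its class does not contain $f$. Either this class misses $T_f$, or $p$ is a return. In both cases $\sigma(g)=\sigma(f)+\operatorname{tok}(p)$. This is at least $2\nu+2$, because $\operatorname{tok}(p)\ge1$ when $f$ is integral.

Suppose $p$ has child edges $f_1,\dots,f_c$ with $c\ge2$. Let $\operatorname{st}(f_k)$ be the number of classes straddling $f_k$. A class that meets $T_{f_k}$ without straddling $f_k$ lies entirely in $T_{f_k}$. Therefore

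$$\sigma(g)\ \ge\ -2+\sigma(f_1)+\sum_{k=2}^c\big(\sigma(f_k)-2\operatorname{st}(f_k)\big).$$

By Lemma 7 and induction, a term of the sum is at least 2 if $f_k$ is fractional, and at least 3 if $f_k$ is integral. If some child edge is fractional, take it as $f_1$, and get $\sigma(g)\ge-2+(2\nu+2)+2$. If all are integral, then $\sigma(g)\ge-2+(2\nu+1)+3$. Both bounds equal $2\nu+2$. ∎

Let $g_0$ be the edge at the root $p_0$. Whether $g_0$ is integral or fractional, (i) and Lemma 9 give $(\operatorname{tok}(p_0)-2)+\sigma(g_0)\ge4\nu+2$. By Lemma 8,

$$\sum_p(\operatorname{tok}(p)-2)+2\kappa=(\operatorname{tok}(p_0)-2)+\sigma(g_0)-2R(g_0)\ \ge\ 4\nu+2-2(2\nu-2)=6 .$$

This contradicts (5) and proves Theorem 4. ∎

## WHAT IS CLAIMED

1. For each $\nu\ge1$, consider all nonzero basic solutions of residual PCSSN relaxations with matching number at most $\nu$ and unrestricted requirements. The infimum of their largest coordinates is exactly $1/(2\nu+2)$.

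2. For rooted instances with unrestricted requirements, that infimum is exactly 1/4.

3. With no bound on the matching number, the infimum is zero, even for planar graphs with all requirements equal to two. Rounding at any fixed positive threshold stalls on some such instance.
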